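# The Price of Scalarizing State by State in Preference-Conditioned Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective actor-critic methods often apply a nonlinear utility to the vector critic at the current state, while the theory behind them applies it to the expected return from the initial distribution. We determine what this substitution costs in tabular multi-objective Markov decision processes. A *local rule* chooses an action distribution from the vector Q-values of the current state, and its *price* is the worst Tchebycheff error of its fixed points. With $m$ objectives and effective horizon $H$, we prove that the smallest possible price is $\Theta(\min\{H,\sqrt{HB\log m}\})$ when value functions have span at most $B$. When the diameter is at most $D$, it is $\Theta(\min\{H,(HD)^{2/3}\})$ for fixed $m$. Smooth Tchebycheff scalarization attains both rates, with a smoothing parameter that grows with the horizon. With little smoothing, the whole preference sweep can miss a Pareto-optimal return by $\Omega(H)$. For the second rate, Q-values must be averaged before they are scalarized: every rule that is greedy for a continuous increasing utility loses $\Omega(H)$ at diameter three.

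## 1 Introduction

Preference-conditioned multi-objective reinforcement learning seeks one policy whose returns cover the Pareto front as a preference vector varies. Kubo, Nakanishi and Ishii [1] base this program on the smooth Tchebycheff (STCH) utility $u_\tau$ [2]. They show that each preference selects a unique Pareto-optimal return, and that their algorithm CMDPI converges to it. Each CMDPI step weights the objectives by $\nabla u_\tau(J(\pi))$. This vector depends on the expected return $J(\pi)$ and is shared by all states.

Their deep algorithm evaluates the gradient at the critic output $Q(s,\tilde a)$ instead [1, Section 3.5 and Appendix F], so each state has its own weights. Similar substitutions are common in value-based methods [3, 4, 5], and examples show that they can be suboptimal [6, 7].

We ask a quantitative question. **How close to the Pareto front can a policy be guaranteed to come if each state consults only its own vector Q-values, and is STCH the best way to consult them?** The competitors need not maximize any utility.

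The answer gives smoothing a new role. For CMDPI, the Tchebycheff error of the limit vanishes as $\tau\to0$. For a local rule, smoothing keeps different states from exchanging the objectives at different rates, and it cannot be removed. Our contributions are:

1. We bound the loss of state-wise STCH by a covariance between weights and rewards. This gives guarantees for all fixed points, and for multiplicative updates whether or not they converge (Theorem 3.2).
2. We prove matching lower bounds over all local rules, and show that greedy scalarization fails in communicating problems (Theorem 3.4).
3. We give a two-state problem on which state-wise STCH misses part of the front for all preferences and utopia points (Proposition 4.1).

## 2 Preliminaries

### 2.1 Multi-objective discounted MDPs

A multi-objective MDP (MOMDP) has finite state and action sets $\mathcal S,\mathcal A$, a kernel $P$, an initial distribution $p_0$, a discount $\gamma\in(0,1)$, and rewards $r(s,a)\in[-1,1]^m$. We assume $m,|\mathcal A|\ge2$, put $H=1/(1-\gamma)$, and write $\|\cdot\|$ for the sup norm. Vector inequalities are componentwise.

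A stationary policy $\pi$ has vector value functions $V^\pi,Q^\pi$ and return $J(\pi)=\mathbb E_{p_0}V^\pi$. Its normalized discounted occupancy measure is $\mu_\pi$, with state marginal $\rho_\pi$. Stationary policies attain every return of a history-dependent policy [8, Theorem 3.1]. Every function $W$ on states satisfies
$$
\mathbb E_{\mu_\pi}[\gamma PW-W]=-\tfrac1H\,\mathbb E_{p_0}W. \tag{1}
$$
This implies the performance difference identity [9]:
$$
J(\pi')-J(\pi)=H\,\mathbb E_{\mu_{\pi'}}[Q^\pi-V^\pi]. \tag{2}
$$

For fixed $H,m,\mathcal A$, we consider two classes of MOMDPs.

- **Span at most $B$.** We have $\|V^\pi(s)-V^\pi(s')\|\le B$ for all $\pi,s,s'$. For example, $B=4t$ is valid if, under every policy, the $t$-step laws from any two states are within $1/2$ in total variation.
- **Diameter at most $D$** [10]. From any state, some policy reaches any other given state in expected time at most $D$.

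### 2.2 Tchebycheff utilities

For a preference $\omega\in(0,1]^m$, a utopia point $I\in\mathbb R^m$ and $\tau>0$, let
$$
u_0(x)=\min_i\omega_i(x_i-I_i),\qquad u_\tau(x)=-\tau\log\sum_i e^{\omega_i(I_i-x_i)/\tau}.
$$
Both are concave, and $u_\tau\le u_0\le u_\tau+\tau\log m$. We write $J^\omega$ for the attainable return maximizing $u_\tau$, which is the target of CMDPI. The *Tchebycheff error* of a policy is
$$
\operatorname{err}(\pi)=\max_{\pi'}u_0(J(\pi'))-u_0(J(\pi)).
$$

### 2.3 Local rules

A *menu* is a tuple $q=(q_a)_{a\in\mathcal A}$ of vectors in $\mathbb R^m$.

**Definition 2.1.** A *local rule* is a correspondence $\Gamma$ with closed graph that assigns to each menu a nonempty convex subset of $\Delta(\mathcal A)$. A policy is an *equilibrium* of $\Gamma$ if
$$
\pi(\cdot\mid s)\in\Gamma(Q^\pi(s,\cdot))\quad\text{for all }s.
$$
The *price* of $\Gamma$ on a class is the supremum of $\operatorname{err}(\pi)$ over its MOMDPs and their equilibria.

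A rule may depend on $H,B,D,\omega,I$, but it sees a state only through its menu. Equilibria exist by Kakutani's theorem and do not depend on $p_0$. By continuity, requiring $p_0$ to have full support, as in [1], leaves the price unchanged.

A rule is *greedy* if it allows exactly the distributions supported on $\arg\max_aF(q_a)$. Here $F$ is continuous and increases strictly when all coordinates increase strictly.

STCH gives two local rules:
$$
\Gamma^Q_\tau(q)=\arg\max_{p\in\Delta(\mathcal A)}\sum_ap_a\,u_\tau(q_a),\qquad
\Gamma^V_\tau(q)=\arg\max_{p\in\Delta(\mathcal A)}u_\tau\Big(\sum_ap_aq_a\Big).
$$
The first is greedy. It is the tabular counterpart of the actor loss in [1, Appendix F], whose reparametrized gradient is that of $-\mathbb E_{a\sim\pi}u_\tau(Q(s,a))$. The second results from averaging the critic over actions before evaluating $\nabla u_\tau$.

## 3 Smooth Tchebycheff Scalarization as a Local Rule

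### 3.1 A covariance inequality

Let $z=V^\pi(s)$ for $\Gamma_\tau^V$ and $z=Q^\pi(s,a)$ for $\Gamma_\tau^Q$. Define the weight and the score
$$
g^\pi(s,a)=\nabla u_\tau(z),\qquad
\sigma^\pi(s,a)=u_\tau(z)+\langle g^\pi(s,a),Q^\pi(s,a)-z\rangle-u_\tau(V^\pi(s)).
$$
For both rules, $\sum_a\pi(a\mid s)\sigma^\pi(s,a)\le0$. An equilibrium uses only actions of maximal score, so it satisfies $\sigma^\pi\le0$ everywhere.

**Lemma 3.1 (Proof in Appendix A).** For either rule and any policies $\pi,\pi'$, with $\bar g=\mathbb E_{\mu_{\pi'}}g^\pi$,
$$
u_\tau(J(\pi'))-u_\tau(J(\pi))\le H\,\mathbb E_{\mu_{\pi'}}\sigma^\pi-H\,\mathbb E_{\mu_{\pi'}}\langle g^\pi-\bar g,\;r\rangle .
$$

The variation of the weights is paired here with rewards of size at most one. A direct use of (2) would pair it with advantages, which can be of order $H$.

### 3.2 Guarantees for equilibria and iterates

Call a list $\pi_0,\dots,\pi_{K-1}$ *$\zeta$-stable*, for $\zeta\ge0$, if $\frac1K\sum_k\sigma^{\pi_k}(s,a)\le\zeta$ for all $s,a$. A single equilibrium is $0$-stable.

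**Theorem 3.2 (Proof in Appendix A).** For every $\omega,I,\tau$, a $\zeta$-stable list satisfies
$$
\frac1K\sum_k\big[u_\tau(J^\omega)-u_\tau(J(\pi_k))\big]\le H\zeta+
\begin{cases}
HB/\tau&\text{for }\Gamma^V_\tau\text{ and span}\le B,\\
H(B+2)/\tau&\text{for }\Gamma^Q_\tau\text{ and span}\le B,\\
HD\sqrt{(4+2\zeta)/\tau}&\text{for }\Gamma^V_\tau\text{ and diameter}\le D.
\end{cases}
$$
Moreover, starting from the uniform policy, the update
$$
\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\,e^{\sigma^{\pi_k}(s,a)/\alpha},\qquad \alpha=H\sqrt{K/(2\log|\mathcal A|)},
$$
produces a $\zeta$-stable list with $\zeta=H\sqrt{2\log|\mathcal A|/K}$.

Adding $\tau\log m$ converts these into bounds on the Tchebycheff error. Optimizing $\tau$ gives the following.

**Corollary 3.3 (Coverage; proof in Appendix A).** For every preference, every equilibrium of $\Gamma^V_\tau$ has error at most $E$, where

| Class | $\tau$ | $E$ |
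|---|---|---|
| span $\le B$ | $\sqrt{HB/\log m}$ | $2\sqrt{HB\log m}$ |
| diameter $\le D$ | $(HD/\log m)^{2/3}$ | $3(HD)^{2/3}(\log m)^{1/3}$ |

If $I=2H\mathbf 1$, then each Pareto-optimal return $x$ has a preference at which all equilibria satisfy $J(\pi)\ge x-3E\mathbf 1$.

### 3.3 Optimality among all local rules

**Theorem 3.4 (Proof in Appendices B–D).** There are universal constants $c,H_0>0$ with the following property. Let $H\ge H_0$ and $\omega=\mathbf 1$, and let $I$ be a multiple of $\mathbf 1$.

- **(a)** For $B\ge2$, every local rule has price at least $c\min\{H,\sqrt{HB\log m}\}$ on MOMDPs of span at most $B$.
- **(b)** For $D\ge4$, every local rule has price at least $c\min\{H,(HD)^{2/3}\}$ on MOMDPs of diameter at most $D$.
- **(c)** Every greedy rule has price at least $H/56$ on MOMDPs of diameter at most $3$.

Parts (b) and (c) hold even with deterministic transitions.

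The error never exceeds $2H$. Hence $\Gamma_\tau^V$ is minimax optimal up to a universal constant under bounded span, and up to $O((\log m)^{1/3})$ under bounded diameter. By (c), no choice of $\tau$ gives $\Gamma_\tau^Q$ the second guarantee.

**Where the exponents come from.** Suppose a rule has price $E$. Its choices near a value $x$ reveal an exchange rate between the objectives. If $x$ and $y$ occur as values in one equilibrium, their rates must agree up to $O(E/H)$. Otherwise another policy could buy at one state and sell at the other. On the other hand, balancing the objectives forces the rate to change by a constant over a distance $O(E)$.

Under bounded span, values at distance of order $B$ can coexist, which gives $E^2\gtrsim HB$. Under bounded diameter, we join two regions by a costly path of length $D$. A stationary policy needs order $D^2$ steps for a round trip, so it can afford round trips only at frequency $O(E/(HD^2))$. Values at distance of order $HD^2/E$ can then coexist, which gives $E^3\gtrsim H^2D^2$.

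## 4 A Two-State MOMDP

Given $T\in[1,H]$, define $\lambda\in[0,1]$ by $1-\gamma\lambda=1/T$. For a distribution $\nu$ on states, the *sticky kernel* is
$$
P(\cdot\mid s,a)=\lambda\delta_s+(1-\lambda)\nu,\qquad p_0=\nu .
$$
Write $r_\pi(s)$ for the mean reward at $s$. Every policy satisfies
$$
\rho_\pi=\nu,\qquad V^\pi(s)-V^\pi(s')=T\,(r_\pi(s)-r_\pi(s')), \tag{3}
$$
so the span is at most $2T$.

Take states $s=\pm1$ with $\nu$ uniform, and actions $a\in\{0,1\}$. With $e=(1,-1)$, let
$$
r(s,a)=\frac{s(1+a)}4\,e+a\eta\mathbf 1,\qquad \eta=\frac15\tanh\frac{T}{8\tau}.
$$
Always playing action $1$ maximizes the sum of the objectives and returns $\eta H\mathbf 1$.

**Proposition 4.1 (Proof in Appendix E).** For every $I$ and every $\omega$ with $\omega_1+\omega_2\ge1$, all equilibria of $\Gamma^Q_\tau$ and $\Gamma^V_\tau$ satisfy $\min_iJ_i(\pi)\le0$.

Thus the term $HB/\tau$ in the error bound has the right order for $\tau\ge B$. The proposition covers the simplex normalization of [1]. For $T=1$, where states are independent coin flips, and the values $\tau\le0.1$ listed in [1, Appendix F], the sweep misses a Pareto-optimal return by more than $H/6$.

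## 5 Related Work

**Scalarizing the expected return.** STCH is due to Lin et al. [2]. The guarantees of [1], like those for convex MDPs in general [11], use weights computed from the global return. They do not cover state-dependent weights.

**Scalarizing the critic.** Greedy nonlinear backups appear in [3, 4, 5]. Their conflict with Bellman's principle is discussed in [4, 6, 7], and is a form of dynamic inconsistency in the sense of Strotz [12]. Siddique et al. [4] bound the average-reward loss of an *exactly optimal* discounted policy, which is a different object from an equilibrium. Fan et al. [5] interpret the fixed points of a greedy backup and note that they carry no optimality guarantee. We know of no earlier $o(H)$ error bound for such fixed points, and no lower bound over all local rules.

**Techniques.** Running exponential weights at each state follows Even-Dar et al. [13]. The trade-off in $\tau$ resembles that of drift-plus-penalty control [14], where weights depend on past rewards. Our extraction of exchange rates is a no-arbitrage argument. Epasto et al. [15] proved that a soft-max with additive error $\delta$ has $\ell_\infty$-to-$\ell_1$ Lipschitz constant $\Omega(\log m/\delta)$. The last step of Appendix C is a bounded-domain version of that result, proved by Assouad's hypercube method. The crossing estimate in Appendix D adapts the relation between commute time and electrical resistance [16] to discounting.

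## 6 Conclusion and Future Work

Scalarizing state by state has an unavoidable cost, of order $H^{1/2}$ under fast mixing and $H^{2/3}$ under bounded diameter. STCH attains both orders when it is applied to the action-averaged critic and smoothed at the matching scale. Lower worst-case error requires information from outside the current menu, such as the return $J(\pi)$ used by CMDPI.

Two questions remain. (i) Is the factor $(\log m)^{1/3}$ necessary under bounded diameter? (ii) How do the rates change when the critic is learned from samples?

## References

1. A. Kubo, K. Nakanishi, S. Ishii. A single deep preference-conditioned policy for learning Pareto coverage sets. arXiv:2605.08946, 2026.
2. X. Lin et al. Smooth Tchebycheff scalarization for multi-objective optimization. ICML, 2024.
3. K. Van Moffaert, M. Drugan, A. Nowé. Scalarized multi-objective reinforcement learning: novel design techniques. ADPRL, 2013.
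4. U. Siddique, P. Weng, M. Zimmer. Learning fair policies in multiobjective (deep) reinforcement learning with average and discounted rewards. ICML, 2020.
5. Z. Fan, N. Peng, M. Tian, B. Fain. Welfare and fairness in multi-objective reinforcement learning. AAMAS, 2023.
6. D. Roijers, P. Vamplew, S. Whiteson, R. Dazeley. A survey of multi-objective sequential decision-making. JAIR, 2013.
7. P. Vamplew, C. Foale, R. Dazeley. A demonstration of issues with value-based multiobjective reinforcement learning under stochastic state transitions. arXiv:2004.06277, 2020.
8. E. Altman. *Constrained Markov Decision Processes*. 1999.
9. S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
10. T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
11. T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS, 2021.
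12. R. Strotz. Myopia and inconsistency in dynamic utility maximization. Review of Economic Studies, 1955.
13. E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.
14. M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. 2010.
15. A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. NeurIPS, 2020.
16. A. Chandra, P. Raghavan, W. Ruzzo, R. Smolensky, P. Tiwari. The electrical resistance of a graph captures its commute and cover times. STOC, 1989.
17. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. 2006.

# Appendix

## A Proofs of the Upper Bounds

Write $u=u_\tau$ and $U=u\circ V^\pi$.

**Proof of Lemma 3.1.** Fix $(s,a)$ and put $J'=J(\pi')$. The tangent $\ell(x)=u(z)+\langle g^\pi(s,a),x-z\rangle$ is affine and dominates $u$. Since $Q^\pi=(1-\gamma)(Hr)+\gamma PV^\pi$,
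$$
\sigma^\pi(s,a)+U(s)=\ell(Q^\pi(s,a))\ge\tfrac1H\,\ell(Hr(s,a))+\gamma PU(s,a).
$$
Also $\ell(Hr)\ge u(J')+\langle g^\pi,Hr-J'\rangle$. Average over $\mu_{\pi'}$, using (1) and $J'=H\,\mathbb E_{\mu_{\pi'}}r$:
$$
\mathbb E_{\mu_{\pi'}}\sigma^\pi\ge\tfrac1H\big[u(J')-\mathbb E_{p_0}U\big]+\mathbb E_{\mu_{\pi'}}\langle g^\pi-\bar g,r\rangle .
$$
Jensen's inequality gives $\mathbb E_{p_0}U\le u(J(\pi))$. ∎

**Proof of Theorem 3.2.** Replacing $r_i,I_i$ by $\omega_ir_i,\omega_iI_i$ preserves both classes, so we may assume $\omega=\mathbf 1$. Then $\nabla u$ is a probability vector.

Apply Lemma 3.1 to each $\pi_k$, with one policy $\pi'$ attaining $J^\omega$. The covariance term is at most $H$ times the expected $\ell_1$ distance between the weights at two independent draws from $\mu_{\pi'}$. It therefore suffices to bound that distance for each pair of draws, on average over $k$.

**(1) Bounded span.** With $g=\nabla u(x)$,
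$$
\|\nabla^2u(x)v\|_1=\tau^{-1}\sum_ig_i\,|v_i-\langle g,v\rangle|\le\|v\|/\tau .
$$
Values $V^\pi$ differ by at most $B$, and values $Q^\pi$ by at most $B+2$. This proves the first two bounds.

**(2) Bounded diameter.** Direct substitution gives
$$
\langle\nabla u(x),y-x\rangle=u(y)-u(x)+\tau\,\mathrm{KL}(\nabla u(x)\,\|\,\nabla u(y)).
$$
For $\Gamma^V_\tau$ we have $\sigma^\pi=\langle g^\pi(s),Q^\pi-V^\pi(s)\rangle$, and $\|Q^\pi-PV^\pi\|\le2$. Pinsker's inequality then yields, for all $s,a$,
$$
\mathbb E_{s^+\sim P(\cdot\mid s,a)}\Big[U(s^+)-U(s)+\frac\tau2\|g^\pi(s^+)-g^\pi(s)\|_1^2\Big]\le2+\sigma^\pi(s,a).
$$
Fix $s,s'$ and a strategy, independent of $k$, that travels from $s$ to $s'$ and back in time $T_\circ$ with $\mathbb ET_\circ\le2D$. Sum the inequality along the trip. The $U$ terms cancel. Writing $\Delta_{k,t}=\|g^{\pi_k}(s_{t+1})-g^{\pi_k}(s_t)\|_1$, stability gives
$$
\frac1K\sum_k\mathbb E\sum_{t<T_\circ}\Delta_{k,t}^2\le\frac{4D(2+\zeta)}\tau .
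$$
The triangle and Cauchy–Schwarz inequalities give
$$
4\|g^{\pi_k}(s)-g^{\pi_k}(s')\|_1^2\le\Big(\mathbb E\sum_{t<T_\circ}\Delta_{k,t}\Big)^2\le2D\,\mathbb E\sum_{t<T_\circ}\Delta_{k,t}^2 .
$$
So the average distance is at most $D\sqrt{(4+2\zeta)/\tau}$.

**(3) The update.** For any $K$ payoff vectors, each with range at most $R$, exponential weights with step $1/\alpha$ has regret at most $\alpha\log|\mathcal A|+KR^2/(8\alpha)$ [17, Theorem 2.2]. Apply this at each state with $R=2H$, and use $\sum_a\pi_k(a\mid s)\sigma^{\pi_k}(s,a)\le0$. ∎

**Proof of Corollary 3.3.** Take $\zeta=0$, add $\tau\log m$, and substitute $\tau$. For coverage, set $\omega_i=\min_j(I_j-x_j)/(I_i-x_i)\in[1/3,1]$. Then $\omega_i(x_i-I_i)=u_0(x)$ for every $i$. Hence $\operatorname{err}(\pi)\le E$ implies $\omega_i(J_i(\pi)-x_i)\ge-E$. ∎

## B Realizing Prescribed Menus

In Appendices B–D, $u_0(x)$ equals $\min x:=\min_ix_i$ up to a constant. It suffices to treat two actions, because duplicating the second action turns any rule into a two-action rule with no larger price. For parts (b) and (c), we likewise reduce to $m=2$ by duplicating an objective. Both reductions preserve greediness.

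Choose menus $q(s,\cdot)$, distributions $\pi(\cdot\mid s)\in\Gamma(q(s,\cdot))$, and any kernel $P$. Set
$$
v(s)=\sum_a\pi(a\mid s)q(s,a),\qquad r=q-\gamma Pv. \tag{4}
$$
The Bellman equation gives $V^\pi=v$ and $Q^\pi=q$, so $\pi$ is an equilibrium. Whenever we use (4), we must check that $\|r\|\le1$.

## C Proof of Theorem 3.4(a)

Let $H\ge2^{14}$ and $T=\min\{B/2,\,2^{-14}H\}\ge1$. Let $E$ be the price of $\Gamma$, and put $E'=E+T/2$.

**(1) The rule reveals weights.** Fix $x$ with $\|x\|\le H/4$. Call a menu *near $x$* if $\|q_0-q_1\|\le1/4$ and both entries are within $T/4$ of $x$. Define
$$
\mathcal D(x)=\Big\{\sum_a(p'_a-p_a)q_a:\ q\text{ near }x,\ p\in\Gamma(q),\ p'\in\Delta(\mathcal A)\Big\}.
$$
This set contains $0$.

Let $d=\sum_s\nu(s)d_s$ be a finite convex combination of its elements. Give state $s$ the menu and the choice $p$ that define $d_s$. Apply (4) with the sticky kernel of Section 4. With $J=\mathbb E_\nu v$, the rewards are
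$$
r=(q-v)+\frac{v-x}T-\Big(\frac1T-\frac1H\Big)(J-x)+\frac xH .
$$
Each term has norm at most $1/4$. By (3), the span is at most $B$.

By (2), the return $J+Hd$ is attainable. Since $\|J-x\|\le T/4$, we obtain $\min(x+Hd)\le\min x+E'$. Thus the convex set $x+H\operatorname{conv}\mathcal D(x)$ misses the open orthant $\{y:\min y>\min x+E'\}$.

Separation gives a probability vector $w(x)$ with $\langle w(x),x+Hd\rangle\le\min x+E'$ for all $d\in\mathcal D(x)$. Because $0\in\mathcal D(x)$ and $\langle w(x),x\rangle\ge\min x$,
$$
\langle w(x),x\rangle\le\min x+E',\qquad \langle w(x),d\rangle\le E'/H\quad(d\in\mathcal D(x)). \tag{5}
$$

**(2) The weights vary slowly.** Suppose $\|x\|,\|y\|\le H/4$ and $\|x-y\|\le T/8$. Put $\Delta=\|w(x)-w(y)\|_1$, $\chi=\operatorname{sign}(w(x)-w(y))$, and
$$
t=\tfrac1{16}\Big(\chi-\tfrac12\langle w(x)+w(y),\chi\rangle\mathbf 1\Big).
$$
Then $\|t\|\le1/8$ and $\langle w(x),t\rangle=-\langle w(y),t\rangle=\Delta/32$.

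The menu $(x,x+t)$ is near both points. If $\Gamma$ allows probability $p$ on its second entry, then $(1-p)t\in\mathcal D(x)$ and $-pt\in\mathcal D(y)$. Adding the two instances of (5) gives $\Delta\le64E'/H$. Subdividing segments, for all $\|x\|,\|y\|\le H/4$,
$$
\|w(x)-w(y)\|_1\le\frac{64E'}H\Big(1+\frac{8\|x-y\|}T\Big). \tag{6}
$$

**(3) The weights must vary.** Let $n=\lfloor\log_2m\rfloor$. We claim that $E'\ge\min\{H,\sqrt{HTn}\}/128$, and we may assume $E'<H/128$.

Label the objectives by strings in $\{0,1\}^n$, using every string. For each string $\beta$, let $x^\beta_i$ be $4E'/n$ times the Hamming distance from $\beta$ to the label of $i$. Then $\min x^\beta=0$ and $\|x^\beta\|\le H/4$.

By (5), the label of an objective drawn from $w(x^\beta)$ disagrees with $\beta$ in at most $n/4$ bits on average. Average over strings and bits. There are then $\beta,\beta'$, differing in one bit, whose two probabilities of disagreement in that bit sum to at most $1/2$. Hence $\|w(x^\beta)-w(x^{\beta'})\|_1\ge1$, whereas $\|x^\beta-x^{\beta'}\|=4E'/n$. Inequality (6) gives
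$$
1\le\frac12+\frac{2048\,E'^2}{HTn},
$$
which proves the claim.

Finally, $T\le\sqrt{HT}/128$, so $E=E'-T/2\ge\min\{H,\sqrt{HTn}\}/256$. Substituting $T$ and $n\ge\frac12\log m$ proves (a). ∎

## D Proof of Theorem 3.4(b) and (c)

Write $x\in\mathbb R^2$ as $\bar x\mathbf 1+\hat xe$, where $e=(1,-1)$. Then $\min x=\bar x-|\hat x|$ and $\|x\|=|\bar x|+|\hat x|$.

Throughout, $N\ge3$ is an integer, and $\Gamma$ has price at most $E=\varepsilon H$ on deterministic MOMDPs of diameter at most $N$, where $0<\varepsilon\le1/56$. For $\phi\in[-2,2]$, let $t(\phi)=(e+\phi\mathbf 1)/12$, so that $\|t(\phi)\|\le1/4$.

### D.1 Exchange rates

**Lemma D.1.** For each $\|x\|\le H/8$ there is $\phi(x)\in[-2,2]$ such that $\Gamma$ allows the uniform distribution on the menu $(x-t(\phi(x)),\,x+t(\phi(x)))$. If $\hat x\ge2E$, then $\phi(x)\ge1/2$. If $\hat x\le-2E$, then $\phi(x)\le-1/2$.

*Proof.* Realize the menu $x\mp t(\phi)$ in a one-state MOMDP. The rewards $(q-v)+v/H$ have norm at most one. Let $p$ be an allowed probability of the second entry.

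At $\phi=2$, that entry exceeds the first by at least $\mathbf 1/6$. By (2), $H(1-p)/6\le E$, so $p>1/2$. Similarly, $p<1/2$ at $\phi=-2$. The sets of $\phi$ allowing some $p\ge1/2$, respectively some $p\le1/2$, are closed, nonempty, and cover $[-2,2]$. They therefore meet, and convexity allows $p=1/2$ at a common point.

The resulting equilibrium returns $x$. Every $x+b(e+\phi\mathbf 1)$ with $|b|\le H/12$ is attainable. If $\hat x\ge2E$, taking $b=-2E$ raises the minimum by $2E(1-\phi)$. This is at most $E$, so $\phi\ge1/2$. The other case is symmetric. ∎

### D.2 Linked values

A *path MOMDP* has states $0,\dots,N$. At interior states, the two actions move left and right. At each end, both actions move to the neighbor. Its diameter is $N$. Unless stated otherwise, $p_0$ is uniform on $\{0,N\}$.

The *staying policy* $\pi_{\rm st}$ moves left at $1$ and right at $N-1$. It gives each end occupancy $\rho_*=1/(2(1+\gamma))\ge1/4$.

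Call $x,y$ of norm at most $H/8$ *linked* if some path MOMDP has an equilibrium $\pi$ such that

- $V^\pi(0)=x$ and $V^\pi(N)=y$;
- $J(\pi_{\rm st})\ge J(\pi)$;
- the reward at each end is action-independent and has norm at most $3/4$.

**Lemma D.2.** Linked values satisfy $|\phi(x)-\phi(y)|\le48\varepsilon$.

*Proof.* Add $\mp t(\phi(x))$ to the two rewards at $0$, add $\mp t(\phi(y))$ to those at $N$, and make $\pi$ uniform at both ends. The value function is unchanged, so $\pi$ is still an equilibrium by Lemma D.1.

A staying policy that chooses opposite signs at the two ends earns its former return plus $\pm H\rho_*(\phi(x)-\phi(y))\mathbf 1/12$. With the favorable sign, it beats $\pi$ by at least $H|\phi(x)-\phi(y)|/48$ in both objectives. ∎

**Proof of Theorem 3.4(c).** Suppose that $\Gamma$ is greedy for $F$ and that the standing assumption holds with $N=3$ and $\varepsilon=1/56$. Let $x=-2Ee$. By monotonicity and continuity, some $y=2Ee+b\mathbf 1$ with $|b|\le5E$ satisfies $F(y)=F(x)$. Both points have norm at most $7E=H/8$.

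Give the four states the menus
$$
(x,x),\qquad(x,\,y-\tfrac12\mathbf 1),\qquad(x-\tfrac12\mathbf 1,\,y),\qquad(y,y),
$$
with the left action listed first. The rule allows the staying policy. The rewards (4) have norm at most $5/8$, so $x$ and $y$ are linked. Lemmas D.1 and D.2 give $1\le48/56$, a contradiction. ∎

### D.3 Long links for arbitrary rules

**Lemma D.3.** Suppose that $4\le N\le E$, $\varepsilon\le2^{-7}$, $\|x\|\le2^{-10}H$, and
$$
0\le L\le\min\{2^{-10}H,\ 2^{-14}N^2/\varepsilon\}.
$$
Then $x$ is linked to some $y$ with $\hat y=\hat x+L$ and $|\bar y-\bar x|\le L+3E$.

*Proof.* We choose the rewards and the equilibrium together. States $1$ and $N-1$ pay zero. The *corridor* $\{2,\dots,N-2\}$ pays $-\mathbf 1$. The ends pay
$$
\xi_0=(b_1-b_2)\mathbf 1+h_0e,\qquad \xi_N=(b_1+b_2)\mathbf 1+h_Ne,
$$
where $|b_1|\le\frac14$, $|b_2|\le\frac18$ and $|h_0|,|h_N|\le\frac1{32}$. Thus $\|\xi_0\|,\|\xi_N\|\le1/2$.

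Let $T_+$ be the first positive time at an end, with $\gamma^\infty=0$. Set $z_0=\hat x$, $z_N=\hat x+L$, and
$$
h_j^*(\pi)=z_j-\mathbb E^\pi_j\big[\gamma^{T_+}z_{s_{T_+}}\big]\qquad(j=0,N).
$$
These functions are continuous in $\pi$. Write $\rho_j=\rho_\pi(j)$. Kakutani's theorem gives $(\pi,b_1,b_2,h_0,h_N)$ such that

- $\pi$ is an equilibrium for these rewards;
- $b_1$ maximizes $b_1\big(\bar x-\overline{V^\pi(0)}\big)$ over its interval, with the second factor held fixed;
- $b_2$ maximizes $b_2(\rho_0-\rho_N)$ over its interval;
- $h_j$ is the projection of $h_j^*(\pi)$ onto $[-\frac1{32},\frac1{32}]$.

Let $\kappa$ be the occupancy of the corridor. The flow equations give $\rho_1+\rho_{N-1}=\gamma(\rho_0+\rho_N+\kappa')$ for some $\kappa'\in[0,\kappa]$. Since occupancies sum to one,
$$
2\rho_*-\kappa\le\rho_0+\rho_N\le2\rho_*,\qquad J(\pi)=H(\rho_0\xi_0+\rho_N\xi_N-\kappa\mathbf 1). \tag{7}
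$$
We also use that $N$ initial steps followed by a continuation of value $v$ give a return within $2N$ of $v$.

**(1) The ends have equal occupancy.** If $\rho_0>\rho_N$, then $b_2=1/8$, and (7) gives $J(\pi)\le2\rho_*H(b_1+\frac1{32})\mathbf 1$. Always moving right returns at least
$$
2\rho_*H\xi_N-N\mathbf 1\ge\big[2\rho_*H(b_1+\tfrac3{32})-N\big]\mathbf 1 .
$$
The gain is at least $H/32-N>E$, which is impossible. The case $\rho_0<\rho_N$ is symmetric.

So $\rho_0=\rho_N=:\rho$, with $0\le\rho_*-\rho\le\kappa/2$. It follows that
$$
J(\pi_{\rm st})-J(\pi)=H\big[(\rho_*-\rho)(\xi_0+\xi_N)+\kappa\mathbf 1\big]\ge\tfrac12H\kappa\mathbf 1. \tag{8}
$$
Hence $\kappa\le2\varepsilon$ and $\rho\ge1/5$.

**(2) The mean of $V^\pi(0)$ is $\bar x$.** If it were smaller, then $b_1=1/4$ and $\xi_0\ge\frac3{32}\mathbf 1$. Comparison with $\pi_{\rm st}$ from initial state $0$ gives $\min V^\pi(0)\ge\frac3{64}H-E>\|x\|$, a contradiction.

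If it were larger, then $b_1=-1/4$, and every state outside $\{1,N-1\}$ would pay at most $-\frac3{32}\mathbf 1$. Starting from $0$, each visit to $\{1,N-1\}$ directly follows a visit outside that set. Hence $V^\pi(0)\le-\frac3{64}H\mathbf 1$, again a contradiction.

**(3) Crossings are rare.** Define
$$
\ell_0=1-\mathbb E_0\gamma^{T_+},\qquad\beta_0=\mathbb E_0[\gamma^{T_+};\,s_{T_+}=N],
$$
and define $\ell_N,\beta_N$ symmetrically.

Sum $\gamma^t-\gamma^{t'}$ over the visit times $t$ to state $0$, where $t'$ is the next visit to an end. The sum is at most one, and its expectation is $H\rho\ell_0$. So $\ell_0\le5/H$.

To bound $\beta_0$, let $\psi(0)=0$, $\psi(N)=1$, and $\psi(j)=\mathbb E_j[\gamma^{T_+};s_{T_+}=N]$ at interior states. The increments $\delta_j=\psi(j+1)-\psi(j)$ sum to one. They are nonnegative, since a path from $j$ to $N$ passes through $j+1$. Let $R_j$ be the probability of moving right at $j$, and put $f_j=\gamma\rho_jR_j$. Then $f_0\delta_0=\rho\beta_0$.

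For interior $j$, the one-step equation for $\psi$ gives $R_j\delta_j\ge(1-R_j)\delta_{j-1}$. Identity (1), applied to the indicator of $\{j,\dots,N\}$, gives $\gamma\rho_j(1-R_j)\ge f_{j-1}-1/H$. Together these yield $f_j\delta_j\ge f_{j-1}\delta_{j-1}-\delta_{j-1}/H$, and therefore
$$
f_j\delta_j\ge\rho\beta_0-1/H\qquad(1\le j\le N-1).
$$
By Cauchy–Schwarz over the corridor,
$$
(N-3)^2(\rho\beta_0-1/H)\le\Big(\sum_{j=2}^{N-2}\sqrt{f_j\delta_j}\Big)^2\le\kappa\le2\varepsilon .
$$
Since $N-3\ge N/4$, we get $\beta_0\le160\varepsilon/N^2+5/H$. The same bounds hold for $\ell_N$ and $\beta_N$.

**(4) The projections are inactive.** We have $h_0^*=\ell_0\hat x-\beta_0L$ and $h_N^*=\ell_N(\hat x+L)+\beta_NL$. Hence
$$
|h_j^*|\le\frac{5(\|x\|+2L)}H+\frac{160\,\varepsilon L}{N^2}\le\frac{15}{2^{10}}+\frac{160}{2^{14}}<\frac1{32},
$$
so $h_j=h_j^*$. Interior rewards have no $e$-component. Thus the $e$-components of $V^\pi(0),V^\pi(N)$ and the targets $z_0,z_N$ both solve the contracting system $v_j=h_j+\mathbb E_j[\gamma^{T_+}v_{s_{T_+}}]$, and they coincide. Therefore $V^\pi(0)=x$, and $y:=V^\pi(N)$ has $\hat y=\hat x+L$.

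**(5) The mean changes little.** From state $0$, one may walk to $N$ and then follow $\pi$. So $\min x\ge\min y-2N-E$, and symmetrically with $x,y$ exchanged. This gives $|\bar y-\bar x|\le L+3E$ and $\|y\|\le H/8$. By (8), $x$ and $y$ are linked. ∎

**Proof of Theorem 3.4(b).** Let $H\ge2^{28}$, $N=\lfloor\min\{D,\sqrt H\}\rfloor$ and $E=2^{-14}(HN)^{2/3}$. Suppose that the price is at most $E$. Then $4\le N\le E$ and $\varepsilon\le2^{-14}$. Put
$$
n=\lfloor2^{-14}/\varepsilon\rfloor\ge2^{-15}/\varepsilon,\qquad L=4E/n .
$$
We have $L\le4E\le2^{-10}H$. Since $E\varepsilon^2=2^{-42}N^2$, we also have $L\le2^{17}E\varepsilon=2^{-25}N^2/\varepsilon$.

Start at $x^{(0)}=-2Ee$ and apply Lemma D.3 $n$ times. Each application is valid because, inductively,
$$
\|x^{(k)}\|\le2E+n(L+3E)\le9nE\le2^{-10}H .
$$
The last point has $\hat x^{(n)}=2E$. Lemmas D.1 and D.2 give
$$
1\le\phi(x^{(n)})-\phi(x^{(0)})\le48\,\varepsilon n<1 .
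$$
So the price exceeds $E\ge2^{-15}\min\{H,(HD)^{2/3}\}$. ∎

## E Proof of Proposition 4.1

Let $\pi$ be an equilibrium and $b_s=\pi(1\mid s)$. Put $z_s=V^\pi(s)$ for $\Gamma^V_\tau$, and $z_s=Q^\pi(s,0)$ for $\Gamma^Q_\tau$. By (3),
$$
V^\pi(1)-V^\pi(-1)=T\Big[\frac{2+b_1+b_{-1}}4\,e+\eta(b_1-b_{-1})\mathbf 1\Big].
$$
Also $Q^\pi(1,0)-Q^\pi(-1,0)=e/2+(1-1/T)(V^\pi(1)-V^\pi(-1))$. Since $\eta<1/4$, in both cases $z_1-z_{-1}$ has first coordinate at least $T/2$ and second coordinate at most $-T/2$.

Let $\theta_s=\log(\partial_1u_\tau/\partial_2u_\tau)(z_s)$. The formula for $\nabla u_\tau$ gives
$$
\theta_{-1}-\theta_1\ge(\omega_1+\omega_2)\frac T{2\tau}\ge\frac T{2\tau}. \tag{9}
$$
If $b_s>0$, then $\langle\nabla u_\tau(z_s),\,se/4+\eta\mathbf 1\rangle\ge0$. This follows from first-order optimality for $\Gamma^V_\tau$ and from concavity for $\Gamma^Q_\tau$. It is equivalent to $s\tanh(\theta_s/2)\ge-4\eta$, and so implies $s\theta_s>-T/(4\tau)$.

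By (9), this cannot hold at both states. Thus $b_{-s}=0$ for some $s$. The return is then $\frac12Hb_s(se/4+\eta\mathbf 1)$, which has a nonpositive coordinate. ∎

## F Limitations

(i) The analysis assumes finite MOMDPs and exact critics without an entropy bonus. Softmax action selection is a local rule, so the lower bounds (a) and (b) cover it. Soft critics and function approximation are not analyzed, and the results do not contradict the experiments in [1].

(ii) Theorem 3.4 concerns the worst equilibrium. The best-equilibrium version would be trivial, since a rule may allow every distribution. Proposition 4.1 concerns all equilibria.

(iii) The constants in the lower bounds, including $H_0=2^{28}$, are not optimized.
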